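# When Does Unit Size Matter? Sharp Bounds on the Value of Modularity in Infrastructure Investment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-neutral, price-taking firm invests repeatedly at a site of fixed capacity, choosing from a finite catalogue of technologies with different lead times and lifetimes. Costs and revenues are proportional to capacity, so one might expect a single unit to be as valuable as $m$ smaller modules. We show that this holds for all costs and cash flows if and only if no technology can be built and worn out strictly within the lead time of another. We then determine the worst-case ratio between the value of divisible capacity and that of $m$ modules. Over all catalogues and cash flows it is exactly $5m/\lfloor 5m/2\rfloor$, which equals 2 for every even $m$. Thus, however small the modules are, there are models in which smaller ones nearly double the value. If longer lead times never come with shorter lifetimes, the worst relative loss is instead of order $m^{-1/2}$, up to a factor $\sqrt{\log m}$. Finally, under geometric Brownian prices, two half-size modules strictly outperform one unit when three conditions hold: a small technology fits strictly within the lead time of a large one, it is sufficiently expensive, and the large one lasts at least as long as it takes to build.

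*Keywords:* optimal multiple stopping, real option, modularity, lead time, bang-bang investment

## 1. Introduction

Power plants, refineries and water works can increasingly be assembled from small factory-built units. Such equipment differs from a custom-built plant in three ways: it arrives sooner, it wears out sooner, and it can be bought in smaller pieces (Dahlgren et al., 2013). Dahlgren and Leung (2015) valued the first two features through an optimal multiple stopping problem. The third plays no role in their model. Their firm takes prices as given and faces a capacity limit, so it fills the site or leaves it empty, and each technology is valued separately per unit of capacity.

In this paper we keep that linear setting but let the firm choose a technology each time it invests. It may, for instance, run quickly delivered equipment while a large plant is under construction. Let $V_m$ be the value of the site when capacity comes in modules of size $1/m$, and let $V_\infty=\sup_m V_m$. We ask what unit size is worth by itself, with lead times, lifetimes and costs per unit of capacity held fixed.

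Our main result (Theorem 2) is that, for every $m$,

$$\sup\frac{V_\infty}{V_m}=\frac{5m}{\lfloor 5m/2\rfloor},$$

where the supremum runs over all finite catalogues and nonnegative cash flows. The ratio tends to 2 rather than 1, so no law of large numbers makes indivisibility uniformly negligible. The extremal models depend on $m$ and use large catalogues and specially designed cash flows. Three further results describe more familiar situations.

- Unit size is irrelevant for all costs and cash flows exactly when no lead time exceeds the lead time plus lifetime of another technology (Theorem 1). The benchmark pair of Dahlgren and Leung violates this condition.
- With $q$ technologies, $m$ modules lose at most the fraction $(q-1)/m$ of $V_\infty$ (Proposition 2). Over catalogues in which slower technologies last at least as long, the worst loss is of order $m^{-1/2}$, up to a factor $\sqrt{\log m}$ (Theorem 3).
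- The effect occurs under lognormal prices. Suppose that the small technology fits strictly within the lead time of the large one, and that the large one lasts at least that lead time. If an indivisible firm would enter with the large plant at a price where the small one is unprofitable, then $V_2>V_1$ below that price (Theorem 4).

Earlier real option studies of modularity, such as Gollier et al. (2005) and Kort et al. (2010), compare a lumpy project with stages that have their own costs or profits. Décamps et al. (2006) treat a single choice among alternative projects. Here the modules are exact scaled copies of the whole, and their value comes from keeping open which unit will succeed which. For multiple stopping we refer to Carmona and Touzi (2008), and for the bang-bang property of swing contracts to Bardou et al. (2010). It is known that uncertainty can destroy the integrality of a linear program; see Kong et al. (2013).

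The closest mathematical work is that of Kierstead and Trotter (1981), who showed that $3n-2$ colors are necessary and sufficient to color intervals online when at most $n$ overlap. Their algorithm would give $V_\infty\le 3V_1$. We use their decomposition into paths and their two-branch test configuration, a batched form of which appears in Chybowska-Sokół et al. (2018). Coloring arguments concern resources that hold one interval at a time. To reach every $m$ we run the test on many scales and show that, on most of them, extra capacity does not help. Proposition 1 links the investment problem to online dependent rounding, which Naor et al. (2023) study for matchings.

Section 2 formulates the problem and Section 3 contains the general results. Section 4 specializes to one large and one small technology, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Problem Formulation

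Fix a discount rate $r>0$ and a filtered probability space satisfying the usual conditions. A *cash flow* is a progressively measurable process $f\ge0$ with $\mathbb E\int_0^\infty e^{-rt}f_t\,dt<\infty$. A *catalogue* is a list of $q<\infty$ technologies. Technology $i$ has lead time $\nu_i\ge0$, lifetime $T_i>0$ and cost $I_i>0$ per unit of capacity. The catalogue is *ordered* if $\nu_i>\nu_j$ implies $T_i\ge T_j$. A *model* consists of the probability space, a cash flow and a catalogue.

Write $W_i=[\nu_i,\nu_i+T_i)$. An order placed at time $t$ has the *service interval* $t+W_i$. Its discounted reward per unit of capacity is the optional process

$$Z^i_t=-e^{-rt}I_i+\mathbb E\Big\{\int_{t+W_i}e^{-rs}f_s\,ds\;\Big|\;\mathcal F_t\Big\}.\tag{1}$$

The *load* of a family of intervals at a date is the number of intervals containing that date. An *$m$-plan* is a sequence of stopping times $\tau_1\le\tau_2\le\cdots$ with $\mathcal F_{\tau_j}$-measurable technologies $i_j$, whose service intervals have load at most $m$ everywhere. An infinite stopping time means that no order is placed. We set

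$$V_m=\frac1m\sup_{m\text{-plans}}\mathbb E\sum_j Z^{i_j}_{\tau_j},\qquad V_\infty=\sup_m V_m.\tag{2}$$

The load constraint makes the series converge absolutely in $L^1$. For $q=m=1$, this is the problem of Dahlgren and Leung with infinitely many investment opportunities.

Orders with negative reward can always be deleted. Repeating every order $k$ times shows that $V_n\le V_{kn}$, so an upper bound on $V_\infty$ need only be checked for $V_n$ with $n$ large.

Comparing $V_m$ with $V_n$ turns out to be a question about intervals alone. A *history* is a finite sequence $(J_1,\dots,J_k)$ of intervals $[a,b)$ with rational endpoints and load at most $n$. A *response* $\omega$ assigns to each nonempty history the number of modules to be placed on its last interval. This number is a nonnegative integer, and every history must satisfy

$$\sum_{j\le k}\omega(J_1,\dots,J_j)\,\mathbf 1_{J_j}\le m.\tag{3}$$

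**Proposition 1.** *Let $m,n\ge1$ and $p>0$.*

*(a) Suppose a randomized rule sees the service intervals of any $n$-plan one at a time and irrevocably keeps or drops each. Suppose the kept intervals have load at most $m$ and, for each fixed input sequence, every interval is kept with probability at least $p$. Then $mV_m\ge pnV_n$.*

*(b) If $mV_m\ge pnV_n$ in every model, there is a random response with $\mathbb E\,\omega(H)\ge p$ for every nonempty history $H$. If the inequality is assumed only for ordered catalogues, the conclusion holds for histories with nonincreasing interval lengths.*

For (a), delete the negative orders of an $n$-plan and apply the rule with an independent random seed. Each value of the seed gives an $m$-plan, and on average these plans retain at least the fraction $p$ of the reward. Part (b) is proved in Appendix A, using only bounded cash flows on finite probability spaces.

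## 3. Analytical Results

### 3.1. All-or-Nothing Investment

**Theorem 1.** *Fix the lead times and lifetimes. If*

$$\max_i\nu_i\le\min_i(\nu_i+T_i),\tag{4}$$

*then $V_m=V_1$ for all $m$, all costs and all cash flows. If (4) fails, there are costs and a bounded cash flow for which $V_2>0$ and*

$$V_m\le\Big(1-\frac1{5m}\Big)V_2\quad\text{for every odd }m.$$

*In particular, $V_2\ge\frac54V_1$ in that model.*

**Proof.** Assume (4). List the orders of an $m$-plan chronologically, breaking ties by increasing lead time. Then a new interval $[a,b)$ has $b$ strictly greater than every earlier left endpoint.

We distribute the orders over $m$ lines by the classical best-fit rule (see Carlisle and Lloyd, 1995). Each line has a finishing time, initially 0. The new interval goes to a line with the latest finishing time $e\le a$, and that line then finishes at $b$. Let $N(t)$ be the number of lines finishing after $t$, and let $M(t)$ be the maximal load on $[t,\infty)$. We show by induction that the rule is well defined and that $N\le M$. Primes denote values after the new interval is added.

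For $t\in[a,b)$, the old maximum $M(t)$ is attained in $[t,b)$, so $M'(t)=M(t)+1$. Hence $N(a)\le M(a)\le m-1$, and a line is available. The count $N$ rises by one on $[e,b)$ and is unchanged elsewhere. On $[a,b)$ the inequality therefore persists. For $t\in[e,a)$, no line finishes in $(t,a]$, so

$$N'(t)=N(a)+1\le M'(a)\le M'(t).$$

Each line thus carries a 1-plan, and $V_m\le V_1$. The reverse inequality always holds.

Now suppose that $\nu_S+T_S<\nu_L$ for two technologies $S$ and $L$. Take $\theta$ large and $\rho>0$ small. Consider five service intervals:

- $A$ and $B$ are of type $L$, with $A$ ending at $\theta-2\rho$ and $B$ starting at $\theta+2\rho$;
- $C,D,E$ are of type $S$, with $C$ centered at $\theta$, $D$ ending at $\theta+\rho$ and $E$ starting at $\theta-\rho$.

Both $A$ and $B$ must be ordered strictly before any of $C,D,E$. A fair coin is tossed in between, and there is no other randomness. Appendix A constructs costs and a cash flow with the following rewards, for some $\kappa>0$. The intervals $A$ and $B$ pay $\kappa$ each. On heads $C$ pays $2\kappa$, and on tails $D$ and $E$ pay $2\kappa$ each. The only other profitable orders are slight shifts of these, which pay no more and overlap in the same way.

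Taking each of the five intervals once, whenever it is profitable, is a 2-plan. Hence $2V_2\ge5\kappa$. In an $m$-plan, each of the pairs $AC,CB,BE,ED,DA$ carries at most $m$ modules. Adding these five constraints gives $mV_m\le\kappa\lfloor5m/2\rfloor$. $\square$

In this example the firm would like $B$ to succeed $A$ on heads and to succeed $D$ on tails. With two modules it can decide after the toss.

### 3.2. The Maximal Value of Modularity

**Theorem 2.** *For every $m\ge1$ and every model,*

$$V_\infty\le\frac{5m}{\lfloor5m/2\rfloor}\,V_m.$$

*For every $m$ and $r$ the constant is best possible, even among bounded cash flows. It equals $2$ for even $m$ and $10m/(5m-1)$ for odd $m$.*

Optimality of the constant is the harder half, and it is proved in Appendix B.

**Proof of the inequality.** Let $n\ge m$ and consider a sequence of intervals with load at most $n$. Following Kierstead and Trotter (1981), define the *class* of a new interval $J$ as the largest $\ell\le n$ such that some point of $J$ lies in $\ell-1$ earlier intervals of classes below $\ell$.

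The classes $1,\dots,\ell$ together have load at most $\ell$. For $\ell=n$ this is assumed. For $\ell<n$, an interval that would first violate the bound would have received a class above $\ell$. Hence every interval contains a point that belongs to no other interval of its class. Order a class by these points. Only consecutive intervals can meet, so the class has load at most 2 and its intersection graph is a union of paths.

Within one class we can keep disjoint intervals online, each with probability $2/5$. Call an interval a *link* if it meets two earlier intervals of its class. A link has no later neighbors. At the outset choose one of two modes.

- With probability $4/5$, keep an interval with no earlier neighbor according to a fair coin. Keep an interval with one earlier neighbor exactly when that neighbor was dropped.
- With probability $1/5$, drop every interval that is not a link.

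In both modes, keep a link exactly when both its neighbors were dropped. A non-link is kept with probability $\frac45\cdot\frac12=\frac25$. The neighbors of a link lie in different components when it arrives, so in the first mode their fates are independent. The link is therefore kept with probability $\frac45\cdot\frac14+\frac15=\frac25$.

Now permute the $n$ class labels at random and keep the first $\lfloor m/2\rfloor$ classes entirely. If $m$ is odd, also apply the preceding rule to the next class. The kept load is at most $m$, and every interval is kept with probability $\lfloor5m/2\rfloor/(5n)$. Proposition 1(a) gives the inequality. $\square$

### 3.3. Short Catalogues and Ordered Catalogues

For large $m$, a substantial loss requires a catalogue that is both long and unordered.

**Proposition 2.** *With $q$ technologies, $V_m\ge\big(1-\frac{q-1}{m}\big)V_\infty$.*

**Proof.** We may assume $n\ge m\ge q$. We use systematic sampling with $p=(m-q+1)/n$. Let $U$ be uniform on $[0,1)$, and keep the $j$th order of each technology when $\lfloor pj+U\rfloor>\lfloor p(j-1)+U\rfloor$. This has probability $p$.

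The $n_i$ orders of technology $i$ in service at a given date are consecutive, so fewer than $pn_i+1$ of them are kept. The kept load is thus less than $pn+q=m+1$. Apply Proposition 1(a). $\square$

In particular, $V_m\to V_\infty$ in each fixed model. By Theorem 1, the order $1/m$ cannot be improved when (4) fails.

**Theorem 3.** *Let $m\ge2$. Every model with an ordered catalogue satisfies*

$$V_m\ge\Big(1-6\sqrt{\tfrac{\log m}{m}}\Big)V_\infty,$$

*and some such model satisfies $V_m<\big(1-\frac1{300\sqrt m}\big)V_\infty$.*

**Proof.** The second assertion is proved in Appendix C. For the first, put $\varepsilon=3\sqrt{\log m/m}$. We may assume $\varepsilon<1/2$ and $n\ge m$. Mark each interval independently with probability $(1-\varepsilon)m/n$. Keep a marked interval $J=[a,b)$ if the earlier marked intervals have load at most $m-1$ on $J$.

An earlier order that starts in $(a,b)$ has a longer lead time than $J$. Its lifetime is therefore at least as long, and it contains $b$. So there are at most $n$ such orders. Cut $J$ into at most $2/\varepsilon+1$ pieces, each with at most $\varepsilon n/2$ of their starting dates in its interior.

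Each piece meets at most $(1+\varepsilon/2)n$ earlier intervals, of which at most $(1-\varepsilon/2)m$ are marked on average. By Chernoff's bound, $m$ or more are marked with probability at most $e^{-\varepsilon^2m/8}\le1/m$. A marked $J$ is thus dropped with probability at most $(2/\varepsilon+1)/m\le\varepsilon$. Apply Proposition 1(a) with $p=(1-2\varepsilon)m/n$. $\square$

## 4. Application to Infrastructure Investments

### 4.1. One Large and One Small Technology

A single technology always satisfies (4), so the separate valuations of Dahlgren and Leung (2015) hold at every unit size. Their large plant has $\nu_L=5$ and $T_L=25$ years. Suppose it is offered together with a faster technology $S$. By Theorem 1, unit size is irrelevant for all costs and cash flows exactly when $\nu_S+T_S\ge5$. Their examples $(\nu_S,T_S)=(0.25,3)$ and $(0.3,2.5)$ both fail this test.

With two technologies, however, moderate subdivision is enough. By Proposition 2, twenty modules secure at least 95% of the divisible value under any cash flow.

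### 4.2. Lognormal Prices

We now take the cash flow used by Dahlgren and Leung, namely $f_t=(X_t-c)^+$ with $c\ge0$ and

$$dX_t=\alpha X_t\,dt+\sigma X_t\,dB_t,\qquad X_0=x,\quad\sigma>0,\quad\alpha<r,$$

in the Brownian filtration. Then $Z^i_t=e^{-rt}\psi_i(X_t)$, where $\psi_i$ is convex and increasing, with $\psi_i(0+)=-I_i$. Let $\gamma>1$ solve $\frac12\sigma^2\gamma(\gamma-1)+\alpha\gamma=r$. For the catalogue $\{S,L\}$, let $G(x)$ be the supremum of the rewards of 1-plans that order $L$ at time 0.

**Theorem 4.** *Let $\nu_S+T_S<\nu_L\le T_L$. Suppose that, for some $x^*>0$,*

$$\psi_S(x^*)<0\quad\text{and}\quad V_1(x)=(x/x^*)^\gamma\,G(x^*)\ \text{ for }x\le x^*.\tag{5}$$

*Then $V_2(x)>V_1(x)$ for all $0<x<x^*$.*

*Condition (5) holds whenever $\psi_S(\bar x)<0$, where $\bar x=((r-\alpha)C_0)^{-1/(\gamma-1)}$ and $C_0=\max_x\psi_L(x)/x^\gamma$. In particular, it holds for all sufficiently large $I_S$.*

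Condition (5) says that the indivisible firm waits for the price $x^*$ and then enters with the large plant. The proof, in Appendix D, rests on smooth pasting. Lowering the trigger by $\varepsilon$ for half of the site costs $O(\varepsilon^2)$. With probability of order $\varepsilon$, the price then turns back between the two triggers, and the halves fall out of step. Two halves that are out of step can use each other's idle periods, which is worth a fixed positive amount.

## 5. Conclusions

Once technologies with sufficiently different lead times can be combined, small unit size has value even for a risk-neutral price taker with linear costs. We have identified the lead times and lifetimes for which this can happen and the exact worst-case gain at every unit size. We have also shown that the effect occurs in the standard lognormal model.

Three questions remain. The bounds of Theorem 3 differ by a factor of order $\sqrt{\log m}$. The largest possible ratio $V_\infty/V_1$ for two technologies is not determined here. Finally, Theorem 4 does not measure the gain, nor does it cover firms that enter with the small technology.

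## Appendix A. Proof of Proposition 1(b) and Completion of Theorem 1

We first show that prescribed rewards can be produced by a single cash flow and constant costs.

**Lemma 1.** *Fix lead times and lifetimes. Let $J_v=[a_v,b_v)$ be finitely many intervals with distinct endpoints, where $J_v=t_v+W_{i(v)}$ and $t_v>0$. Assume that $b_u-a_v=T_i$ only if $u=v$ and $i=i(v)$. Let $\Omega_v$ be an event known at a deterministic time before $t_v$, and let $z_v\ge0$. For all small $h>0$ there are costs, a bounded cash flow and $\kappa>0$ such that:*

1. *$Z^{i(v)}_{t_v}=\kappa z_v$ on $\Omega_v$;*
2. *if $Z^i_t>0$, then for some $v$ we have $i=i(v)$, $|t-t_v|<h$, $\Omega_v$ occurs, and $Z_t^i\le\kappa z_v$.*

**Proof.** Put $\beta_v=1+\varepsilon z_v/(e^{-ra_v}+e^{-rb_v})$, with $\varepsilon>0$ so small that $\beta_v<1+e^{-rT_i}$ for all $v$ and $i$. Let $\Lambda(y)=(1-|y|/h)^+$ and

$$\phi(t)=e^{-rt}\sum_v\beta_v\mathbf 1_{\Omega_v}\big(\Lambda(t-b_v)-\Lambda(t-a_v)\big).$$

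Using right derivatives, define

$$f_t=1+\eta e^{rt}\phi'(t),\qquad I_i=\int_{W_i}e^{-rs}ds+\eta e^{-r\nu_i}(1+e^{-rT_i}).\tag{6}$$

For small $h$ and then small $\eta>0$, the process $f$ is adapted, bounded and nonnegative. An order with service interval $[a,b)$ has reward

$$Z^i_t=\eta\big(\mathbb E\{\phi(b)-\phi(a)\mid\mathcal F_t\}-e^{-ra}-e^{-rb}\big).$$

By the bound on $\beta_v$, this is negative unless $|a-a_v|<h$ and $|b-b_u|<h$ for some $u,v$. For small $h$, this forces $u=v$ and $i=i(v)$. With $y=t-t_v$, the reward is then

$$\eta e^{-ry}(e^{-ra_v}+e^{-rb_v})\big(\beta_v\mathbf 1_{\Omega_v}\Lambda(y)-1\big).$$

For small $h$ its positive part is largest at $y=0$. Take $\kappa=\eta\varepsilon$. $\square$

**Completion of Theorem 1.** Give all technologies other than $S$ and $L$ prohibitive costs. Translate the five intervals slightly, so that their endpoints are distinct and $b_u-a_v\notin\{T_S,T_L\}$ for $u\ne v$. If $T_S\ne T_L$, apply Lemma 1 with $z_A=z_B=1$ and $z_C=z_D=z_E=2$.

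If $T_S=T_L$, fix $\lambda\in(1,1+e^{-rT_S})$ and use $z_C=z_D=z_E=2/\lambda$ instead. Multiply $\beta_C,\beta_D,\beta_E$ and the last term of $I_S$ in (6) by $\lambda$. For small $\varepsilon$, the preceding computation gives the required rewards, and two further kinds of order must be excluded. Technology $S$ is unprofitable near $A$ and $B$ because $\beta_A,\beta_B<\lambda$. Technology $L$ is unprofitable near $C,D,E$ because it would be ordered before the toss, when the expected coefficient is $\lambda\beta_v/2<1$. $\square$

**Proof of Proposition 1(b).** Let $\mathcal T$ be a finite set of nonempty histories, closed under nonempty prefixes, and let $w_v\ge0$ be weights on it. Write $J_v$ for the last interval of $v$.

Shrink these intervals slightly, so that their endpoints become linearly independent over $\mathbb Q$ and the same pairs intersect. Pairwise intersecting intervals have a common point, so all load constraints are unchanged. In the ordered case, also make the lengths strictly decreasing along each history.

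Enumerate $\mathcal T$ as $v_1,\dots,v_N$ with prefixes first. In the ordered case, enumerate by decreasing length of $J_v$. Give $v_k$ its own technology, with lifetime $|J_{v_k}|$ and lead time $(N-k)\Delta$. In the ordered case this catalogue is ordered. For large $\Delta$, after translating all intervals to the right, the order times satisfy $t_{v_1}>1$ and $t_{v_{k+1}}>t_{v_k}+2$.

Draw a history uniformly from $\mathcal T$, and let $\Omega_v$ be the event that $v$ is a prefix of it. Reveal $\Omega_v$ at time $t_v-1$, and reveal nothing else. Then $\Omega_v$ is an atom of $\mathcal F_t$ for $|t-t_v|<1$. Apply Lemma 1 with $z_v=w_v/\mathbb P(\Omega_v)$.

Ordering once at each $t_v$ on $\Omega_v$ is an $n$-plan, so $nV_n\ge\kappa\sum_v w_v$. An $m$-plan with only profitable orders places a deterministic number $\omega(v)$ of modules near $J_v$ on $\Omega_v$. For small $h$ these numbers satisfy (3), and extended by zero they form a response. The hypothesis therefore gives

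$$\max_\omega\sum_v w_v\,\omega(v)\ge p\sum_v w_v .$$

This holds for all weights. By the minimax theorem, some random response has $\mathbb E\,\omega(v)\ge p$ for all $v\in\mathcal T$. The responses form a closed subset of a countable power of $\{0,\dots,m\}$. Let $\mathcal T$ increase to all the histories in question and take a weak limit point. $\square$

## Appendix B. Optimality of the Constant in Theorem 2

The following lemma extracts from a random response a profile $M_k$, which records how many modules it can be forced to stack under a load of $k$.

**Lemma 2.** *Let $\omega$ be a random response with $\mathbb E\,\omega(H)\ge p$ for all nonempty histories. For every $\varepsilon>0$ there are integer random variables $0=M_0\le M_1\le\dots\le M_n\le m$ such that, whenever $2\le2s\le k\le n$,*

$$5ps\le\mathbb E\min\Big\{5(M_k-M_{k-s}),\ \big\lfloor\tfrac52(M_k-M_{k-2s})\big\rfloor\Big\}+\varepsilon.\tag{7}$$

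**Proof.** We build a deterministic history, using only the law of $\omega$. The *height* of an interval $Q$ is the maximum over $Q$ of the left side of (3). It is random, and it can only grow as the history is extended.

Given $M_0,\dots,M_k$ and an event $\Omega_0$, define cells recursively. A *0-cell* is an interval on which the history has load 0. For $1\le j\le k$, a *$j$-cell* is an interval on which the load is at most $j$ and which contains seven disjoint subintervals, called its *parts*. Each part must contain a $(j-1)$-cell and have height at least $M_j$ on $\Omega_0$.

We prove the following claim by induction on $k\le n$.

> For all $N$ and $\varepsilon$, there are a history of load at most $k$, variables $0=M_0\le\dots\le M_k\le m$ satisfying (7) up to index $k$, an event $\Omega_0$ of probability at least $1-\varepsilon$, and $N$ disjoint $k$-cells.

For $k=0$, take the empty history. For $k\ge1$, start from the claim for $k-1$, with error $\varepsilon'=\varepsilon/(15m+7N)$ and as many cells as are needed below. That number depends only on $m,k,N$ and $\varepsilon$. We use these cells from left to right.

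*Step 1: a trial.* Fix $s$ with $2\le 2s\le k$ and take an unused $(k-1)$-cell. It contains a $(k-s)$-cell, with parts $Q_1,\dots,Q_7$ from left to right. Choose $(k-2s)$-cells $R_2,R_4,R_6$ inside $Q_2,Q_4,Q_6$. Writing $\langle\cdot,\cdot\rangle$ for the convex hull of two intervals, put

$$A=\langle Q_1,R_2\rangle,\quad B=\langle R_6,Q_7\rangle,\quad C=\langle R_2,R_6\rangle,\quad D=\langle R_2,R_4\rangle,\quad E=\langle R_4,R_6\rangle.$$

Append $s$ copies each of $A$ and $B$. Consider two alternative continuations: $s$ copies of $C$, or $s$ copies each of $D$ and $E$. In either continuation different batches overlap only on the $R_i$, so the load stays at most $k$.

Let $a,b,c,d,e$ be the total numbers of modules that $\omega$ places on the five batches. The numbers $a$ and $b$ are common to both continuations. The sum $\Sigma$ of the five numbers satisfies $\Sigma\le5m$ and $\mathbb E\Sigma\ge5ps$.

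Suppose that $\Omega_0$ occurs and that both continuations leave the cell with height at most $M$. Each batch covers a whole part, so each of the five numbers is at most $M-M_{k-s}$. Each of the pairs $AC,CB,BE,ED,DA$ overlaps on some $R_i$, so each pair has sum at most $M-M_{k-2s}$. Hence

$$\Sigma\le\min\Big\{5(M-M_{k-s}),\ \big\lfloor\tfrac52(M-M_{k-2s})\big\rfloor\Big\}.\tag{8}$$

*Step 2: a run.* A run is a sequence of trials. Let $M$ denote the maximum of $M_{k-1}$ and the heights of the cells used in the earlier trials of the run. Treat the values of $s$ in turn. If one of the two continuations would raise $\mathbb EM$ by more than $\varepsilon'$, append it and start another trial with the same $s$.

Otherwise, since heights are integers, each continuation has height above $M$ with probability at most $\varepsilon'$. Then (8) holds outside an event of probability at most $3\varepsilon'$. This gives (7) with $M$ in place of $M_k$ and error $15m\varepsilon'$, and we pass to the next $s$. The inequality remains true when $M$ increases.

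Since $M\le m$, a run has at most $m/\varepsilon'+k$ trials. We end it by setting aside one more $(k-1)$-cell, which stays untouched.

*Step 3: a common profile.* Perform $(7N)^K$ runs side by side, where $K>m/\varepsilon'$. Divide them into $7N$ equal consecutive blocks, and subdivide in the same way down to single runs. Identify each block with the convex hull of its cells. Let $L(Q)$ be the maximum of $M_{k-1}$ and the height of the block $Q$. On $\Omega_0$ this equals the height, because $Q$ contains a $(k-1)$-cell.

There is a block $Q$, possibly the whole collection, all of whose $7N$ sub-blocks satisfy $\mathbb EL(Q')\ge\mathbb EL(Q)-\varepsilon'$. Otherwise $\mathbb EL$ could be lowered by more than $\varepsilon'$ in each of $K$ successive steps, contradicting $0\le L\le m$.

Put $M_k=L(Q)$. It dominates the variable $M$ of every run in $Q$, so (7) holds at index $k$. Remove from $\Omega_0$ the $7N$ events $\{L(Q')<M_k\}$, each of probability at most $\varepsilon'$. Every sub-block now has height $M_k$ on $\Omega_0$ and contains an untouched $(k-1)$-cell. Grouping the sub-blocks in sevens gives $N$ disjoint $k$-cells. $\square$

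**Proof of optimality.** Suppose that $V_\infty\le RV_m$ in every model. For each $n$, Proposition 1(b) and Lemma 2 apply with $p=m/(nR)$. The minimum in (7) is at most

$$\big\lfloor\tfrac52(M_k-M_{k-s})\big\rfloor+5m\,\mathbf 1\{M_{k-2s}<M_{k-s}<M_k\}.$$

Sum over $k=2s,\dots,n$. Within each residue class modulo $s$, the increments $M_k-M_{k-s}$ add up to at most $m$. The first terms therefore contribute at most $s\lfloor5m/2\rfloor$.

The sequence $(M_k)$ jumps at most $m$ times. Let $g_1,g_2,\dots$ be the distances between successive jump indices. The indicator equals 1 only if $j\le k-s<j'$ for successive jump indices with $j'-j<2s$. Consequently,

$$5p(n-2s+1)\le\lfloor5m/2\rfloor+5m\,\mathbb E\sum_i\frac{g_i}{s}\mathbf 1\{g_i<2s\}+n\varepsilon.$$

Average this over $s=1,2,4,\dots,2^{K-1}$, where $2^K\le n$. For any $g$, the sum of $g/s$ over powers of two with $2s>g$ is less than 4. Letting $\varepsilon\to0$, we obtain

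$$\frac{5m}{R}\Big(1-\frac{2^K}{n}\Big)\le\lfloor5m/2\rfloor+\frac{20m^2}{K}.$$

Let $n\to\infty$ and then $K\to\infty$. This gives $R\ge5m/\lfloor5m/2\rfloor$. $\square$

## Appendix C. Completion of Theorem 3

We use a random bisection, an idea from online interval coloring and discrepancy (Epstein and Levy, 2005; Jiang et al., 2019).

Put $\delta=\sqrt m/300$, and suppose that $V_m\ge(1-\delta/m)V_\infty$ for all ordered catalogues. Let $n=2N$ and $p=(m-\delta)/n$. Proposition 1(b) gives a random response for histories with nonincreasing lengths. Multiplying its values by independent Bernoulli variables, we may assume that each has mean exactly $p$.

Take independent fair signs $\zeta_j,\zeta_j'$ for $j\le N$, independent of the response, and put

$$y_j=\sum_{i<j}\zeta_i2^{-i},\qquad y'_j=3+\sum_{i<j}\zeta'_i2^{-i},\qquad y=y_{N+1},\quad y'=y'_{N+1}.$$

Present the intervals $[y_j-20,y_j)$ for $j\le N$, and then $[y'_j,y'_j+20)$ for $j\le N$. Let $a_j$ and $a_j'$ be the responses, with totals $S$ and $S'$.

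The $j$th left interval meets $[y,y')$ exactly when $\zeta_j=-1$, and the $j$th right interval does so exactly when $\zeta'_j=1$. Let $\xi,\xi'$ count these intervals, and let $R,R'$ be their total responses. Each response is independent of its own sign, so $\mathbb ES=\mathbb ES'=pN$ and $\mathbb ER=\mathbb ER'=pN/2$.

We may continue either with $N$ copies of $[-1,5)$ or with $n-\max(\xi,\xi')$ copies of $[y,y')$. Taking expectations in (3) gives

$$\mathbb E\max(S,S')+pN\le m,\qquad \mathbb E\max(R,R')+p\big(n-\mathbb E\max(\xi,\xi')\big)\le m.$$

Since $\max(u,v)=\frac12(u+v+|u-v|)$, it follows that $\mathbb E|S-S'|\le2\delta$ and $\mathbb E|R-R'|\le2\delta+p\sqrt N$. Now

$$Y=\sum_j\zeta_ja_j+\sum_j\zeta'_ja'_j=(S-S')-2(R-R')$$

is the terminal value of a martingale, and $\mathbb E|Y|\le6\delta+m/\sqrt N$.

The responses are integers, so the quadratic variation $[Y]$ is at least $S+S'$. This sum is at most $2m$ and has mean at least $m/2$, so it exceeds $m/4$ with probability at least $1/8$. The inequality of Burkholder (1973), valid for every finite martingale, states that $\lambda\,\mathbb P([Y]^{1/2}>\lambda)\le3\,\mathbb E|Y|$. With $\lambda=\sqrt m/2$ it gives $\mathbb E|Y|\ge\sqrt m/48$. Letting $N\to\infty$ yields $\delta\ge\sqrt m/288$, a contradiction. $\square$

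## Appendix D. Proof of Theorem 4

*Notation.* Put $T=T_S$ and $d=\nu_L-\nu_S>T$, and shift all service dates back by $\nu_S$. An order at time $t$ then occupies $[t,t+T)$ if it is small and $[t+d,t+d+T_L)$ if it is large. With $\mu=r-\alpha$, $a=\int_{W_S}e^{-\mu s}ds$ and $b=I_S+cT$, we have

$$ax-b\le\psi_S(x)\le ax.\tag{9}$$

Let $v(x,\theta)$ be the supremum of the rewards of 1-plans that avoid $[0,\theta)$. Let $w(x,\theta)$ be the supremum of the total rewards of 2-plans with load at most 1 on $[0,\theta)$. The gain from operating two lines jointly is

$$\Gamma(x,\theta)=w(x,\theta)-v(x,\theta)-v(x,0)\ge0.$$

We must show that $\Gamma(x,0)>0$ for $x<x^*$.

Regard plans as functionals of the Brownian path. The reward of each 1-plan or 2-plan is then convex in $x$ and Lipschitz with constant $2/\mu$. The same holds for $G$, $v$ and $w$. Using a grid of prices, we can therefore switch at a stopping time to a plan that is optimal to any desired accuracy. Below, "nearly optimal" means within $\varepsilon^2$ of the optimum and without negative orders.

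Fix $\underline x<x^*$ at which both rewards are negative, and let $\mathcal K=[\underline x/4,\underline x/2]$. Fix $\eta>0$ with $5\eta<\min(T,d-T)$, and put $\theta=d-T+2\eta$. Note that $\theta<d\le T_L$.

*Step 1: moving the trigger costs little.* The plan with *trigger* $y$ waits until $X$ reaches $y$, orders $L$, and continues nearly optimally. Put $C_1=G(x^*)/(x^*)^\gamma$. For $y\ge x^*$ we have $V_1(x^*)\ge(x^*/y)^\gamma V_1(y)$. Together with (5), this gives $G(y)\le V_1(y)\le C_1y^\gamma$ for all $y$, with equality at $x^*$.

Being convex, $G$ lies above the tangent to $C_1y^\gamma$ at $x^*$. Hence the triggers $x^*$ and $x^*-\varepsilon$ both lose $O(\varepsilon^2)$ relative to $V_1$.

*Step 2: $v(x,0)>v(x,\eta/2)$ for all $x$.* Take any plan that avoids $[0,\eta/2)$. We modify it at time $t=\eta/4$ on the event $\{X_t\ge K\}$. By then it has placed at most one order, necessarily large.

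If there is such an order, let $s\ge d$ be its starting date. Replace the small units serving before $s$ by as many consecutive small units as fit in $[t,s)$. At least one fits. The $j$th original unit is ordered no earlier than $t+\eta/4+(j-1)T$, and the $j$th new one at $t+(j-1)T$. By (9) and the supermartingale property of $e^{-ru}X_u$, the gain at time $t$ is at least

$$aX_t(1-e^{-\mu\eta/4})-b/(1-e^{-rT}).$$

If there is no such order, switch to consecutive small units forever. The same bound holds, because the original continuation is worth at most $X_t\int_{\nu_S+\eta/4}^\infty e^{-\mu u}du$. For large $K$ the gain exceeds 1, whatever the plan.

*Step 3: $\Gamma(x,\theta)>0$ for $x\in\mathcal K$.* Let line 2 follow a nearly optimal plan for $v(x,\theta)$, and let $A$ be the event that it orders $L$ during $[0,\eta]$. Define

$$F=\Big\{x^*-\varepsilon\le\max_{[0,\eta]}X<x^*,\ \ X_\eta\in\mathcal K\Big\}.$$

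By the reflection principle, $\mathbb P(F)\ge c_1\varepsilon$ for some $c_1>0$ and all small $\varepsilon$. The trigger of line 1 is chosen according to two cases.

*Case 1: $\mathbb P(F\setminus A)\ge c_1\varepsilon/2$.* Give line 1 the trigger $x^*-\varepsilon$. On $F\setminus A$, its large plant starts at some $s_1\in[d,d+\eta]$. With conditional probability bounded below, the price then stays under $\underline x$ from time $\eta$ until $t=\theta-\eta/2$, and $X_t\in\mathcal K$. On this event no other order has been placed by time $t$.

Since $s_1-t<T$, line 1 is idle throughout $[t,\theta)$. Line 2 may therefore be restarted at $t$ as though it were empty. By Step 2 and continuity, this gains a fixed positive amount.

*Case 2: $\mathbb P(F\cap A)\ge c_1\varepsilon/2$.* Give line 1 the trigger $x^*$. On $F\cap A$, the large plant of line 2 starts by $d+\eta<\theta+T$, so line 2 is idle throughout $[\theta,d)$.

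Put $t=d-T$. With conditional probability bounded below, the price first reaches $x^*$ during $[2\eta,3\eta]$, keeps $\psi_S<0$ until $t-\eta$, and satisfies $X_t\ge K$. The large plant of line 1 then starts at some $s_1\in[\theta+T,\theta+T+\eta]$, and line 1 can use at most one small unit before $s_1$.

If that unit has not been ordered by time $t$, order it at $t$ instead. By (9), this loses at most $b$. Line 1 is now idle throughout $[d,\theta+T)$. The idle periods of the two lines together leave room for an additional small unit on $[\theta,\theta+T)$. The net gain at time $t$ is at least $aKe^{-2\mu\eta}-2b$, which exceeds 1 for large $K$.

In both cases $\Gamma(x,\theta)\ge c_2\varepsilon-O(\varepsilon^2)$, with constants that do not depend on the plans. Taking $\varepsilon$ small proves the claim.

*Step 4: starting from an empty site.* Let $x<x^*$, and give the two lines the triggers $x^*-\varepsilon$ and $x^*$. Let $\tau$ be the time at which the first trigger is reached, so that $\mathbb Ee^{-r\tau}\ge(x/x^*)^\gamma$.

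Consider the event that the price stays below $x^*$ on $[\tau,\tau+\eta]$, stays below $\underline x$ from then until $\tau+d+T_L-\theta$, and ends in $\mathcal K$. Its conditional probability is at least $c_3\varepsilon$ for some $c_3>0$, again by the reflection principle. At its end, one line is empty and the other is occupied for exactly $\theta$ more years. Switching to a nearly optimal joint plan gains at least $\min_{\mathcal K}\Gamma(\cdot,\theta)-\varepsilon^2$, and this minimum is positive by Step 3. Thus $\Gamma(x,0)\ge c_4\varepsilon-O(\varepsilon^2)$ with $c_4>0$, which is positive for small $\varepsilon$.

*Step 5: the sufficient condition.* Assume $\psi_S(\bar x)<0$. For $x>\bar x$ we have $G(x)\le V_1(x)\le x/\mu<C_0x^\gamma$. Also $G\ge\psi_L$ and $G(0+)=-I_L$. Hence $G(x)/x^\gamma$ attains its maximum $C_1\ge C_0$ at some $x^*\le\bar x$, and $\psi_S(x^*)<0$.

Consider a 1-plan without negative orders, with first order at time $\tau$. If that order is large, the plan is worth at most $G(X_\tau)\le C_1X_\tau^\gamma$ at time $\tau$. If it is small, then $X_\tau>\bar x$ and the same bound $C_1X_\tau^\gamma$ applies. Since $e^{-rt}X_t^\gamma$ is a nonnegative martingale, $V_1(x)\le C_1x^\gamma$. The trigger $x^*$ gives equality for $x\le x^*$, which proves (5). $\square$
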